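# Random Sketching for ReLU Nets Without Overparameterization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random sketching draws the hidden layer of a shallow net at random and then solves a linear problem. For the rectified linear unit (ReLU), known guarantees that such a net fits $m$ samples need more than $m$ weights. We prove that the square design matrix, with exactly one trained weight per sample, is invertible with probability tending to one. For independent uniform inputs and neurons on the sphere $\mathbb S^d$, this holds for ReLU features when $d\ge2$ and for threshold features when $d\ge3$, uniformly in $d$. It also holds for the Jacobian with respect to the hidden weights, for each fixed $d\ge3$. These dimension bounds are sharp, and the least singular value is at least $m^{-O(\log\log m)}$. In fixed dimension, the results extend to bounded densities satisfying a local coverage condition and a strict Hall-type condition. Under these conditions, gradient descent on the outer weights, or on the hidden weights in a lazy scaling, fits arbitrary bounded labels without spare weights. The main tool is a Littlewood–Offord theorem for random half-spaces that holds for all coefficient vectors simultaneously.**

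***Index Terms*— Interpolation, least singular value, overparameterization, random matrices, random sketching, rectified linear unit (ReLU).**

## I. Introduction

Convergence proofs for neural network training usually assume that the net has many more parameters than there are samples. Wang, Zeng, and Lin [1] viewed this assumption as a conflict between optimization and learning. They proposed to draw inner weights from a sphere, draw thresholds from an interval, and fit the outer weights by least squares. They proved that the resulting small nets learn Sobolev functions of limited smoothness at almost optimal rates.

Their scheme avoids the overparameterization assumption, but it does not say whether that assumption was needed. This article asks how many spare weights a randomly sketched ReLU net needs in order to fit every labeling of its inputs. Under the conditions below, it needs none.

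### A. Motivations

Fitting all labelings with a linear model requires at least $m$ weights. For analytic activations, one nonzero determinant shows that the square design matrix is almost surely invertible [3]. This argument fails for ReLU, whose design matrix is singular with positive probability.

The features of [1] are harder still. They are trapezoids with very steep sides, and in the steep limit their design matrix consists of zeros and ones. Invertibility is then a question of the type that Komlós [12] settled for independent random bits. Here, however, the $m^2$ entries are determined by $2m$ points in a space whose dimension may be three. Replacing a neuron gives only a few new real parameters, whereas the classical proof uses $m$ new independent bits.

### B. Main Contributions

*1) Exact Invertibility:* For uniform inputs and neurons on $\mathbb S^d$, we determine the dimensions in which the square ReLU, threshold, and Jacobian matrices are invertible with probability tending to one. The Jacobian result is for fixed $d$. The threshold result contains Komlós's theorem as the limit $d\to\infty$.

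*2) Training Without Spare Weights:* In fixed dimension and under conditions (A1)–(A3) below, $m$ trained weights suffice for gradient descent to fit $m$ labels in quasi-polynomially many steps. We verify the conditions for two sketches on the ball.

*3) Method:* We show that resampling the points barely changes certain local statistics, even when coefficients are chosen after seeing the points. This supplies the independence that the matrix entries lack.

Section II describes the models and earlier work. Section III states the results, and Section IV discusses their limits. The proofs are in Section V, and Section VI concludes.

## II. Random Sketching at the Parameter Count

### A. Features and Design Matrices

Let $\sigma(t)=\max\{t,0\}$, and let $\mu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. Inputs $x_1,\dots,x_m$ have law $\rho$ on $\mathbb S^d$, neurons $w_1,\dots,w_N$ have law $\nu$ on $\mathbb S^d$, and all are independent. Each neuron contributes a feature $\varphi(w,x)\in\mathbb R^q$ of one of three types.

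| Type | $\varphi(w,x)$ | $q$ | Critical dimension $d_0$ |
|---|---|---|---|
| (R) ReLU | $\sqrt{d+1}\,\sigma(w\cdot x)$ | $1$ | $2$ |
| (S) threshold | $\mathbf 1(w\cdot x>0)$ or $\operatorname{sgn}(w\cdot x)$ | $1$ | $3$ |
| (T) tangent | $\sqrt{d+1}\,\mathbf 1(w\cdot x>0)\,x$ | $d+1$ | $3$ |

The design matrix $A\in\mathbb R^{m\times qN}$ has $i$th row $(\varphi(w_j,x_i))_{j\le N}$. Type (T) is the Jacobian of a ReLU net with respect to its hidden weights. We write $s_{\min}$ for the least singular value and "w.h.p." for "with probability tending to one."

Let $\iota$ be the law of a uniformly random orthogonal pair of unit vectors. For fixed $d$ we use the following conditions, which are symmetric in $\rho$ and $\nu$.

**(A1) Bounded densities.** $\rho\le B\mu$ and $\nu\le B\mu$ for some $B\ge1$.

**(A2) Local coverage.** There is $b>0$ such that, for $\rho$-almost every $x$, we have $\nu\ge b\mu$ on some cap of radius $b$ whose center is orthogonal to $x$. The same holds with $\rho$ and $\nu$ exchanged.

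**(A3) Strict Hall condition.** If Borel sets $E,G$ satisfy $\rho(E)>0$, $\nu(G)>0$, and $\iota(E\times G)=0$, then $\rho(E)+\nu(G)<1$.

*Remark 1:* A condition like (A3) is unavoidable. Suppose that compact sets $E,G$ contain no orthogonal pair and $\rho(E)+\nu(G)>1$. Then $E$ splits into finitely many pieces on which every feature from $G$ is constant or linear. The corresponding block of $A$ has bounded rank, so the square matrix is singular w.h.p.

### B. Sketching on the Ball

For inputs in the unit ball $\mathbb B^d$, a neuron is a pair $(\xi,t)\in\mathbb S^{d-1}\times\mathbb R$. The three features are
$$\sigma(\xi\cdot x-t),\qquad \mathbf 1(\xi\cdot x>t),\qquad \mathbf 1(\xi\cdot x>t)(x,1).$$
Normalizing $(x,1)$ and $(\xi,-t)$ reduces this model to the spherical one. For bounded $t$, this multiplies rows and columns by factors bounded above and below.

Fix $h\in(0,1)$. We consider two ways to draw each neuron independently.

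*Uniform sketch:* Draw $\xi$ uniformly from $\mathbb S^{d-1}$ and, independently, $t$ uniformly from $[-h,h]$.

*Anchored sketch:* Draw a fresh unlabeled input $x$. Draw $\xi$ uniformly subject to $|\xi\cdot x|\le h$, and put $t=\xi\cdot x$.

*Remark 2:* The uniform sketch differs from the sampling rule of [1] in two ways. Each direction has its own threshold, and $h<1$. The second change is necessary for uniform inputs with $d\ge2$. If $h=1$, then w.h.p. some threshold exceeds $1-m^{-0.9}$, and the cap of the first such neuron contains no input. This gives a zero column.

### C. Related Work

Interpolation with exactly $m$ random neurons is a founding claim of extreme learning machines [2]. Holzmüller [3] proved it for analytic nonpolynomial activations, and Madden and Thrampoulidis [4] obtained generic rank results for Jacobians. These arguments rely on analyticity.

For ReLU, the convergence results of [5], [6] need polynomial overparameterization. Montanari and Zhong [7] asked whether the parameter count gives the interpolation threshold. They proved that it does up to logarithmic factors for tangent features, when $m$ and $d$ are polynomially related. For uniform inputs in fixed dimension, Karhadkar, Murray, and Montúfar [8] use width $m^{1+4/d}$ up to logarithms, and at that width they obtain polynomial conditioning. Full rank at linear width was observed numerically in [9]. Width bounds for worst-case separated inputs appear in [10], and nets whose neurons are constructed from the data appear in [11]. None of these works treats the square random ReLU matrix in fixed dimension.

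Our proof follows the outline of Komlós [12] and Rudelson and Vershynin [13]: exclude localized null vectors, then bound the distance of one row from the span of the others. It also uses sample compression [15], the energy method for projections [16], and the reduction of real sums modulo one that is familiar from [20]. The resampling step is a Lindeberg-type replacement, close in spirit to the use of gradients of low complexity in [17]. The lazy scaling comes from [18].

## III. Theoretical Behaviors

### A. Interpolation Capability

*Theorem 1:* Let $\rho=\nu=\mu$ and $N=m$. For features (R) and (S),
$$\lim_{m\to\infty}\ \sup_{d\ge d_0}\ \mathbb P\big(s_{\min}(A)<m^{-250\log\log m}\big)=0 .$$

For fixed $m$, the sign matrix converges in law to a matrix of independent signs as $d\to\infty$. Theorem 1 therefore contains Komlós's theorem. It shows that four coordinates per row and per column already suffice for invertibility.

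*Theorem 2:* Take any of the features (R), (S), and (T). Fix $d\ge d_0$, assume (A1)–(A3), and let $qN=m$. Then w.h.p.
$$s_{\min}(A)\ge m^{-250\log\log m}.\tag{1}$$

*Corollary 1:* For fixed $d\ge d_0$, conditions (A1)–(A3) and conclusion (1) hold in each of the following cases:

1. $\rho=\nu=\mu$.
2. The inputs are uniform on $\mathbb B^d$ and the sketch is uniform.
3. The input density is bounded above and below by positive constants on $\mathbb B^d$ and the sketch is anchored.

The critical dimensions cannot be lowered.

*Theorem 3:* Assume (A1) and $qN=m$. If $d=1$, then $A$ is singular w.h.p. for all three features. If $d=2$, then $\liminf\mathbb P(\det A=0)>0$ for (S) and (T).

### B. Optimization Performance

*Corollary 2:* Fix $d$ and assume (A1)–(A3). The following statements hold w.h.p., simultaneously for all labels $y\in[-1,1]^m$. The loss is half the sum of squared residuals.

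1. Take (R) or (S), with $d\ge d_0$ and $N=m$. Run gradient descent on the outer weights from zero, with step size $\|A\|^{-2}$. After $k$ steps, the residual has norm at most
$$\big(1-m^{-510\log\log m}\big)^k\|y\|_2.\tag{2}$$
2. Let $d\ge3$, $N=\lceil m/(d+1)\rceil$, and $\Lambda\ge m^{260\log\log m}$. Train the hidden weights $W_j\in\mathbb R^{d+1}$ of
$$F_W(x)=\Lambda\sum_{j=1}^N\big[\sigma(W_j\cdot x)-\sigma(w_j\cdot x)\big]$$
by gradient descent from $W_j=w_j$, with step size $(\Lambda m)^{-2}$. Then (2) holds.

When $d+1$ divides $m$, the second model has exactly $m$ trained weights.

## IV. Limits and Potential Extensions

The results concern interpolation and optimization. They do not assert that the interpolant generalizes from noisy labels. The second part of Corollary 2 is a lazy-training result, in which no activation pattern changes.

We have not optimized the constant in (1), and we do not prove a polynomial lower bound or a rate for the failure probability. The proof uses independent neurons, so it does not cover the shared directions and thresholds of [1]. It also does not cover type (T) with growing $d$.

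## V. Proofs

We treat two regimes together. In the *fixed regime*, $d\ge d_0$ is fixed, (A1)–(A3) hold, and constants may depend on $d,\rho,\nu$. In the *growing regime*, $d\to\infty$, $\rho=\nu=\mu$, $B=1$, the feature is (R) or (S), and constants do not depend on $d$.

To handle rows and columns at once, let $(\rho_1,\rho_2)$ be either $(\nu,\rho)$ or $(\rho,\nu)$. Put $p=d\rho_1/d\mu$. Draw independent *sites* $Z=(z_1,\dots,z_n)$ from $\rho_1$, and define
$$g_c(v)=\sum_{j=1}^n c_j\cdot\varphi(z_j,v),\qquad S_c(v)=\sum_{j=1}^n c_j\mathbf 1(z_j\cdot v>0).$$
In $g_c$, each $c_j$ lies in $\mathbb R^q$ and $|c_j|$ is its maximum norm. In $S_c$, each $c_j$ is real. Throughout, $n$ is sufficiently large.

### A. Averages Over Thin Lunes

A *probe* of angle $\alpha\in(0,\pi)$ is a pair $\omega=(v,v')$, where $v'=v\cos\alpha+u\sin\alpha$ and $(v,u)\sim\iota$. Put
$$\zeta_\omega(z)=\mathbf 1(z\cdot v'>0)-\mathbf 1(z\cdot v>0).$$
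Each lune $\{\zeta_\omega=\pm1\}$ has $\mu$-measure $\alpha/2\pi$. For fixed $z$, each event $\{\zeta_\omega(z)=\pm1\}$ has probability $\alpha/2\pi$.

Let $\Psi$ be the set of all functions
$$\psi(z)=\mathbb E_\omega[F(\omega)\mid\zeta_\omega(z)=\pm1],\qquad |F|\le1,$$
with either sign and any angle. Given a finite partition of the sphere, a *resample* $z'$ of $z\sim\rho_1$ is drawn from $\rho_1$ conditioned on the cell containing $z$. Thus $z'$ also has law $\rho_1$.

*Lemma 1:* For every $\varepsilon>0$ there is a partition such that $\mathbb E|\psi(z)-\psi(z')|\le\varepsilon$ for all $\psi\in\Psi$. In the growing regime, the one-cell partition works for large $d$.

*Proof:* Let $P_k$ be the Gegenbauer polynomial of $\mathbb S^d$ with $P_k(1)=1$. Laplace's formula [19] states that
$$P_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi_1\big)^k,\qquad \xi\text{ uniform on }\mathbb S^{d-1}.$$
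For fixed $d\ge2$, it shows that $P_k\to0$ locally uniformly on $(-1,1)$. It also gives $|P_k(t)|\le|t|+d^{-1/2}$ for $k\ge1$.

By exchanging $v$ and $v'$, we may take the plus sign. Let $\mathsf Mf(\omega)$ be the average of $f$ over $\{\zeta_\omega=1\}$. Then $\psi=\mathsf M^*F$. The operator $\mathsf M^*\mathsf M$ commutes with orthogonal maps. By the addition formula, its eigenvalue on harmonics of degree $k$ is
$$\lambda_k=\mathbb EP_k(x\cdot x'),$$
where $x,x'$ are independent and uniform in one lune. Hence the part of $\psi$ in degrees $k\ge k_0$ has squared $L^2(\mu)$ norm at most $\sup_{k\ge k_0}\lambda_k$.

Let $x_\perp$ be the component of $x$ orthogonal to $v$ and $u$. Its law is atomless and does not depend on $\alpha$. Since $|x\pm x'|\ge|x_\perp\pm x'_\perp|$, we get $\sup_\alpha\lambda_k\to0$ as $k\to\infty$. Thus $\Psi$ is precompact in $L^2(\mu)$.

For a sufficiently fine partition, every $\psi\in\Psi$ is therefore within $\varepsilon/2B$ in $L^2(\mu)$ of a function constant on cells. Such a function takes the same value at $z$ and $z'$, which proves the first claim.

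Finally, $\mathbb E|x\cdot x'|\le2/(d+1)+(d-1)^{-1/2}$. Hence $\sup_{\alpha}\sup_{k\ge1}\lambda_k\to0$ as $d\to\infty$, which proves the second claim. ∎

*Lemma 2:* In the fixed regime, for every $\delta\in(0,1/2)$ there are $\eta\in(0,\delta/2)$ and $\eta_1>0$ with the following property. For every $f$ with $0\le f\le p$ and $\int f\,d\mu\ge\delta/2$, there is a set $G_f$ such that
$$\rho_2(G_f)\ge\min\Big\{\int f\,d\mu,\,1-\delta\Big\}+2\eta,\tag{3}$$
$$\lim_{\alpha\to0}\mathbb P_\omega\Big(v\in G_f,\ \int f|\zeta_\omega|\,d\mu<\eta_1\alpha\Big)=0.\tag{4}$$

*Proof:* Let $Rf(v)$ be the average of $f$ over the great sphere $v^\perp$, and take $G_f=\{Rf>\eta\}$. The operator $R$ has eigenvalues $P_k(0)\to0$, so it is compact on $L^2(\mu)$.

Suppose that (3) fails for functions $f_k$ with $\eta=1/k$. Pass to a weak limit $f$. Then $0\le f\le p$, $\int f\,d\mu\ge\delta/2$, and $Rf_k\to Rf$ in $L^2$. It follows that
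$$\rho_2\{Rf>0\}\le\min\Big\{\int f\,d\mu,\,1-\delta\Big\}.$$
The sets $E=\{f>0\}$ and $G=\{Rf=0\}$ have positive masses, with $\rho_1(E)+\rho_2(G)\ge1$. Also $\iota(E\times G)=0$, because $\int_GRf\,d\mu=0$. This contradicts (A3).

As $\alpha\to0$, the average of $f$ over $\{\zeta_\omega\ne0\}$ converges in $L^1(\iota)$ to its average over $v^\perp$ with weight proportional to $|u\cdot z|$. This is immediate for continuous $f$. It extends to all $f$ because these averages are $L^1$ contractions.

The set $\{|u\cdot z|\le s\}$ has relative measure at most $Cs$ in $v^\perp$. On $G_f$, the limiting average is therefore at least
$$\max_{s>0}s(\eta-BCs)=\frac{\eta^2}{4BC}.$$
This gives (4) with $\eta_1=\eta^2/(8\pi BC)$. ∎

### B. A Uniform Littlewood–Offord Theorem

Write $\mathcal Q(X)=\sup_a\mathbb P(|X-a|\le1/3)$. The Kolmogorov–Rogozin inequality [14] states that, for independent real random variables $X_j$ and an absolute constant $C_0$,
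$$\mathcal Q\Big(\sum_jX_j\Big)\le C_0\Big(\sum_j\big(1-\mathcal Q(X_j)\big)\Big)^{-1/2}.\tag{5}$$

*Proposition 1:* For every $\delta\in(0,1/2)$ there is $\eta>0$ with the following property. For every $\epsilon\in(0,1)$ there is a deterministic family $\mathcal G$ of sets, of cardinality bounded in $n$, such that the following holds with probability at least $1-\epsilon$. Every $T\subset\{1,\dots,n\}$ with $|T|\ge\delta n$ has a set $G_T\in\mathcal G$ satisfying
$$\rho_2(G_T)\ge\min\{|T|/n,\,1-\delta\}+\eta\tag{6}$$
and
$$\mu\{v\in G_T:|S_c(v)-a|\le1/n\}\le\epsilon\tag{7}$$
for all $a\in\mathbb R$ and all $c\in\mathbb R^n$ with $|c_j|\ge1$ on $T$.

*Proof:* Take $\eta,\eta_1$ from Lemma 2. In the growing regime, take $\eta=\delta$ and $\eta_1=\delta/\pi$. Choose constants in the following order:
$$\beta=\frac{\epsilon^2}{22},\qquad J=\lceil1/\beta\rceil,\qquad K=\frac{C_0^2}{\eta_1\beta^2},\qquad Q=\Big\lceil\frac{2JK}{\beta^2}\Big\rceil,$$
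$$L=\Big\lceil\frac{12J(BJK)^2}{\beta^2}\Big\rceil,\qquad \gamma=\frac{\beta^2}{3LJK}.$$
Next choose $\varepsilon$ with $(\mathrm e\varepsilon/\gamma)^\gamma\le1/(2Q)$, and take the partition given by Lemma 1. Discard its cells of zero $\rho_1$-mass. Let $Z'$ consist of independent resamples of the sites. We use only the angles $\alpha=kK/n$ with $1\le k\le J$.

*Step 1 (The sets $G_T$).* Given $Z$, the conditional densities of the $z_j'$, $j\in T$, sum to $nf_T$, where
$$f_T=\sum_{\text{cells }\Delta}\frac{\#\{j\in T:z_j\in\Delta\}}{n\rho_1(\Delta)}\,p\mathbf 1_\Delta .$$
In the fixed regime, truncate each coefficient at one and round it down to a multiple of $\eta/2$. This gives a function $f\le\min\{f_T,p\}$ in a fixed finite family.

By the law of large numbers for the cell counts, w.h.p. $\int f\,d\mu\ge|T|/n-\eta$ for every $T$. Put $G_T=G_f$. Then (3) gives (6). In the growing regime, $f_T=|T|/n$ and we put $G_T=\mathbb S^d$.

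*Step 2 (Resampling with coefficients from a finite alphabet).* Let $\|t\|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$. For an angle $\alpha$, a set $G\in\mathcal G$, and a word $e\in\{0,\dots,Q-1\}^n$, put
$$\Phi(\omega,y)=\mathbf 1\big(v\in G,\ \|y/Q\|_{\mathbb T}\le\beta\big),\qquad U_e(Z)=\mathbb E_\omega\Phi\Big(\omega,\sum_je_j\zeta_\omega(z_j)\Big).$$
We claim that
$$\mathbb E\max_{\alpha,G,e}|U_e(Z)-U_e(Z')|\le\beta^2.\tag{8}$$

Split the indices into $L$ groups of size at most $2n/L$, and replace $Z$ by $Z'$ one group at a time. When replacing a group $\Gamma$, let $Y_\Gamma(\omega)$ be the current contribution of the other groups to the sum. For $\tilde z=z$ or $\tilde z=z'$, write
$$\Phi\Big(\omega,Y_\Gamma+\sum_{j\in\Gamma}e_j\zeta_\omega(\tilde z_j)\Big)=\Phi(\omega,Y_\Gamma)+\sum_{j\in\Gamma}\big[\Phi(\omega,Y_\Gamma+e_j\zeta_\omega(\tilde z_j))-\Phi(\omega,Y_\Gamma)\big]+\mathrm{err}.$$

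Let $r$ count the $j\in\Gamma$ with $\zeta_\omega(\tilde z_j)\ne0$. The error vanishes when $r\le1$, and it always satisfies $|\mathrm{err}|\le2r(r-1)$. This bound does not depend on $e$ or $G$. Moreover,
$$\mathbb E\,r(r-1)\le(|\Gamma|B\alpha/\pi)^2\le(BJK/L)^2.$$
Summed over groups, angles, and both choices of $\tilde z$, the errors contribute at most $4J(BJK)^2/L\le\beta^2/3$ to (8).

The $\omega$-average of the $j$th bracket equals
$$\frac{\alpha}{2\pi}\big(\psi_j^+(\tilde z_j)+\psi_j^-(\tilde z_j)\big),$$
where $\psi_j^\pm\in\Psi$ comes from $F=\Phi(\omega,Y_\Gamma\pm e_j)-\Phi(\omega,Y_\Gamma)$. These functions depend only on the sites and resamples outside $\Gamma$. Conditionally on those, the variables
$$V_j=\frac14\sum_\pm|\psi_j^\pm(z_j)-\psi_j^\pm(z_j')|,\qquad j\in\Gamma,$$
are independent, lie in $[0,1]$, and have means at most $\varepsilon$. Chernoff's bound gives
$$\mathbb P\Big(\sum_{j\in\Gamma}V_j>\gamma n\Big)\le(\mathrm e\varepsilon/\gamma)^{\gamma n}\le(2Q)^{-n}.$$

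There are $Q^n$ words and boundedly many choices of $\alpha,G,\Gamma$. Thus w.h.p. all these sums are at most $\gamma n$. The brackets then change $U_e$ by at most $LJK\gamma=\beta^2/3$ in total. Since $0\le U_e\le1$, (8) follows.

By Markov's inequality, with probability at least $1-\beta$ the conditional expectation of the maximum in (8), given $Z$, is at most $\beta$. Fix such a $Z$ for which Step 1 also holds. These requirements fail with probability at most $\beta+o(1)\le\epsilon$.

*Step 3 (Real coefficients).* Fix $T$ and $c$, which may depend on $Z$, and let $G=G_T$. Put
$$Y=\sum_jc_j\zeta_\omega(z_j)=S_c(v')-S_c(v),\qquad Y'=\sum_jc_j\zeta_\omega(z_j').$$
Let $\lambda$ be uniform on $[0,1]$, and put $e_j(\lambda)=\lfloor Q\lambda c_j\rfloor\bmod Q$.

For any configuration, the number of sites with $\zeta_\omega\ne0$ has $\omega$-mean $n\alpha/\pi\le JK$. Except with $\omega$-probability $\beta$, this number is at most $\beta Q/2$. In that case $Q^{-1}\sum_je_j(\lambda)\zeta_\omega(z_j)$ is within $\beta/2$ of $\lambda Y$ modulo one. The same holds for $Z'$. Therefore
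$$\begin{aligned}
\mathbb P_\omega(v\in G,\ |Y|\le2/n)&\le\mathbb E_\lambda U_{e(\lambda)}(Z)+\beta\\
&\le\mathbb E_{\lambda,Z'}U_{e(\lambda)}(Z')+2\beta\\
&\le\mathbb P_{\omega,\lambda,Z'}(v\in G,\ \|\lambda Y'\|_{\mathbb T}\le2\beta)+3\beta\\
&\le\mathbb P_{\omega,Z'}(v\in G,\ |Y'|\le1/3)+19\beta .
\end{aligned}$$
The last line uses $\mathbb P_\lambda(\|\lambda y\|_{\mathbb T}\le2\beta)\le16\beta$ for $|y|\ge1/3$.

Given $Z$ and $\omega$, the summands of $Y'$ are independent. For $j\in T$, the possible values $0,\pm c_j$ are at least one apart, and zero has probability $1-O(1/n)$. Hence
$$\sum_{j\in T}\big(1-\mathcal Q(c_j\zeta_\omega(z'_j))\big)=n\int f_T|\zeta_\omega|\,d\mu .$$
When $v\in G$, this is at least $\eta_1K$ outside a set of probes of probability $o(1)$. In the fixed regime this follows from (4), applied to finitely many functions $f$. In the growing regime it follows from $f_T\ge\delta$. Now (5) and the choice of $K$ give
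$$\mathbb P_\omega(v\in G,\ |Y|\le2/n)\le21\beta.\tag{9}$$

*Step 4 (From increments to values).* Let $H$ be the set in (7). Put $v_k=v\cos(kK/n)+u\sin(kK/n)$ for $1\le k\le J$. Each $v_k$ is uniform, and each pair with distinct indices is a probe of one of our angles. If both points lie in $H$, the event in (9) occurs. Thus
$$J^2\mu(H)^2\le\mathbb E\Big(\sum_k\mathbf 1_H(v_k)\Big)^2\le J+21\beta J^2.$$
Hence $\mu(H)^2\le22\beta=\epsilon^2$. ∎

### C. Sparse Sums and Reduction to Thresholds

Let $\varrho_{jl}=(1-(z_j\cdot z_l)^2)^{1/2}$. Call distinct indices *neighbors* if $\varrho_{jl}\le n^{-4/5}$. Under $\mu$, the variable $\varrho_{jl}^2$ has the $\mathrm{Beta}(d/2,1/2)$ law, which is stochastically increasing in $d$. Hence
$$\mathbb P(\varrho_{jl}\le r\mid z_j)\le Cr^{\min\{d,3\}}.$$
It follows that w.h.p. the sites are *regular*, meaning that:

- $\varrho_{jl}\ge n^{-2}$ for all $j\ne l$;
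- every index has at most one neighbor, and has none if $d\ge3$;
- for every $j$, the sum of $\varrho_{jl}^{-6/5}$ over non-neighbors $l\ne j$ is at most $Cn$.

The first two properties follow from union bounds. In the third, the terms are independent given $z_j$, have bounded means, and are at most $n^{24/25}$. Chernoff's bound then gives failure probability at most $\exp(-n^{1/25})$ for each $j$.

*Lemma 3:* Let the sites be regular, let $\emptyset\ne T_0\subset T$, and let $c\in\mathbb R^n$ be supported on $T$. Suppose that each $j\in T_0$ satisfies $|c_j|\ge\theta>0$, and that $|c_j\pm c_l|\ge\theta$ for both signs if $j$ has a neighbor $l$. Then there is a constant $\kappa>0$ such that, for every $a$,
$$\rho_2\{|S_c-a|\ge\theta/2\}\ge\kappa\,\frac{|T_0|}{n}\Big(\frac n{|T|}\Big)^{1/6}.$$

*Proof:* Let $v,u$ be independent standard Gaussian vectors, and put $v_t=v\cos t+u\sin t$. The direction of each $v_t$ is uniform. Let $t_j$ be the time, modulo $2\pi$, at which $z_j\cdot v_t$ crosses zero upward. Put $\ell=\kappa_1n^{-1}(n/|T|)^{1/6}$, where $\kappa_1$ is a small constant. Note that $\ell\le\kappa_1n^{-5/6}$.

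Write $X_j=z_j\cdot v+\mathrm i\,z_j\cdot u$. Then $X_l/X_j=z_j\cdot z_l+\varrho_{jl}W$, where $W$ is a ratio of independent complex Gaussians. Its argument is uniform and independent of $|W|$, and $\mathbb E|W|^{-1}=\pi/2$.

If site $l$ crosses zero within $2\ell$ of $t_j$, then $|\sin\arg(X_l/X_j)|\le2\ell$. This implies
$$|\sin\arg W|\le2\ell\,(1+|W|^{-1})/\varrho_{jl},$$
which has probability at most $6\ell/\varrho_{jl}$. By Hölder's inequality, the sum of these probabilities over non-neighbors $l\in T\setminus\{j\}$ is at most $6\ell|T|^{1/6}(Cn)^{5/6}\le C'\kappa_1$.

Call $j\in T_0$ *good* if no such crossing occurs and the density of $\rho_2$ is at least $b$ at the direction of $v_t$ for all $|t-t_j|\le\ell$. In the growing regime, the second requirement always holds with $b=1$. In the fixed regime, the direction of $v_{t_j}$ is uniform in $z_j^\perp$, and the angular speed of the path is bounded by a finite random variable whose law does not depend on $n$. Since $\ell\to0$, (A2) shows that the second requirement has probability bounded below. For small $\kappa_1$, each $j\in T_0$ is therefore good with probability at least a constant $\kappa_2>0$.

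Consider the window $[t_j-\ell,t_j+\ell]$ of a good index. It contains two intervals of length $\ell/2$ on which $S_c(v_t)$ takes constant values differing by at least $\theta$. If no neighbor crosses within $\ell/2$ of $t_j$, use the two intervals adjacent to $t_j$. Otherwise use the two outer intervals, whose values differ by $c_j\pm c_l$. On one of the two intervals, $|S_c-a|\ge\theta/2$.

Windows of good indices can meet only when the indices are neighbors, so they cover each time at most twice. Integrating over $t$ and taking expectations gives
$$2\pi\,\rho_2\{|S_c-a|\ge\theta/2\}\ge b\kappa_2|T_0|\ell/4.\qquad∎$$

*Lemma 4:* Let the sites be regular. For every $c$ there are $a\in\mathbb R$ and $c'\in\mathbb R^n$, supported within the support of $c$, with the following properties. We have $|c_j'|\ge n^{-5}|c_j|$ for all $j$, and $|c'_j\pm c'_l|\ge n^{-5}|c_j|$ for all neighbors $j,l$. Moreover,
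$$\mu\{|g_c|\le n^{-10},\ |S_{c'}-a|>n^{-6}\}\le9n^{-2}.$$

*Proof:* For (S), there are no neighbors because $d\ge3$. Take $c'=c$, with $a=0$ for the indicator and $a=\frac12\sum_jc_j$ for the sign.

For (R) and (T), write $g_c=\sqrt{d+1}\,\tilde g$, where
$$\tilde g(v)=\sum_j\mathbf 1(z_j\cdot v>0)\,\tilde c_j\cdot v .$$
Here $\tilde c_j=c_jz_j$ for (R) and $\tilde c_j=c_j$ for (T). Take Gaussian $v,u$ as in Lemma 3, and put $c'_j=\tilde c_j\cdot u$ and $a=0$.

Neighbors occur only for (R). In that case $\|\tilde c_j\pm\tilde c_l\|_2\ge|c_j|\varrho_{jl}\ge n^{-2}|c_j|$. By the Gaussian density bound, all the required lower bounds on $c'$ hold with probability $1-o(1)$.

The function $H(t)=\tilde g(v_t)$ satisfies $H'(0)=S_{c'}(v)$ almost surely. It is a sinusoid on each of at most $2n$ arcs, so the circle splits into at most $6n$ arcs on which it is smooth and monotone. The set $\{|H|\le n^{-9},\ |H'|>n^{-6}\}$ therefore has length at most $12n^{-2}$. By stationarity, it contains $t=0$ with probability at most $2n^{-2}$.

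Also, $\|v\|_2\le n\sqrt{d+1}$ except with probability $n^{-2}$. In that case, $|g_c(v/\|v\|_2)|\le n^{-10}$ implies $|H(0)|\le n^{-9}$. The measure in the lemma thus has $u$-mean at most $3n^{-2}$. Markov's inequality supplies a suitable $u$. ∎

Put $\mathcal N_c=\{v:|g_c(v)|\le n^{-10}\}$. Suppose that the sites are regular, that $c$ is supported on $T$, and that $|c_j|\ge1$ on a nonempty set $T_0\subset T$. Lemmas 3 and 4, with $\theta=n^{-5}$, give
$$\rho_2(\mathcal N_c)\le1-\frac\kappa2\,\frac{|T_0|}n\Big(\frac n{|T|}\Big)^{1/6}.\tag{10}$$
On the event of Proposition 1, applying (7) to $n^5c'$ also gives
$$\rho_2(\mathcal N_c\cap G_{T_0})\le2B\epsilon\qquad\text{if }|T_0|\ge\delta n.\tag{11}$$

### D. Almost Null Vectors Are Spread Out

Draw independent *tests* $v_1,\dots,v_M$ from $\rho_2$, independently of the sites. Assume that $M/n$ is bounded above and below by positive constants. Put $\vartheta_n=n^{-117\log\log n}$. Call $c$ *almost null* if $\|c\|_2=1$ and $|g_c(v_i)|\le\vartheta_n$ for all $i$.

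*Proposition 2:* There is $\delta_0\in(0,1/2)$ with the following properties.

1. W.h.p., every almost null $c$ satisfies $|c_j|\ge\vartheta_n$ for at least $\delta_0n$ indices.
2. Let $M=qn-1$ and $0<\delta\le\delta_0$. With probability at least $1-\delta-o(1)$, every almost null $c$ satisfies $\rho_2\{|g_c|\le n^{-10}\vartheta_n\}\le2\delta$.

*Proof:* We condition on regular sites in Steps 1–3.

*Step 1 (Compression).* A *pattern* consists of sets $\emptyset\ne T_0\subset T$ and, for each $j\in T_0$, a coordinate of $\mathbb R^q$ and a sign. Given a pattern and $I\subset\{1,\dots,M\}$, impose these linear constraints on a vector $c$ supported on $T$:

- each chosen signed coordinate is at least one;
- $|g_c(v_i)|\le n^{-10}$ for all $i\in I$.

If the constraints are consistent, let $c^I$ be their solution of least Euclidean norm. Call the pattern *feasible* if they are consistent when $I$ contains all tests.

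For a feasible pattern, the least-norm solution is a nonnegative combination of the inward normals of active constraints. By Carathéodory's theorem for cones, at most $q|T|$ normals suffice. The same optimality condition holds after the unused test constraints are deleted. Thus there is a set $I$ with $|I|\le q|T|$ such that every test lies in $\mathcal N_{c^I}$.

For a fixed pattern and a fixed $I$, the tests outside $I$ are independent of $c^I$.

*Step 2 (Small supports).* We claim that, for small $\delta_0$, w.h.p. every feasible pattern satisfies
$$|T|/n\ge\min\{\delta_0,\ (|T_0|/n)^{7/8}\}.\tag{12}$$
A violating pattern has $|T|=k$, $s=k/n<\delta_0$, and $|T_0|/n>s^{8/7}$. There are at most $(C/s)^{Ck}$ choices of such a pattern and of $I$ with $|I|\le qk$.

For small $\delta_0$, at least $M/2$ tests lie outside $I$. By (10) and $8/7-1/6=41/42$, they all fall in $\mathcal N_{c^I}$ with probability at most $\exp(-\kappa'ks^{-1/42})$, for a constant $\kappa'>0$. After decreasing $\delta_0$, the union bound for this $k$ is at most
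$$\exp(-\kappa'ks^{-1/42}/2)\le\exp(-\kappa'n^{1/42}/2).$$
Summing over $k\le n$ proves the claim.

*Step 3 (Large supports).* Let $M=qn-1$, and take $\eta$ from Proposition 1. There are at most $(2q+2)^n2^M$ choices of a pattern and a set $I$. Choose $\epsilon\le\delta/(2B)$ so small that
$$(2q+2)^n\,4^M(2B\epsilon)^{\eta M/4}\to0,$$
and condition on the event of Proposition 1.

By (11) and a union bound, w.h.p. the following holds for every choice with $|T_0|\ge\delta n$ for which $c^I$ exists: fewer than $\eta M/4$ tests outside $I$ lie in $\mathcal N_{c^I}\cap G_{T_0}$. By the law of large numbers, w.h.p. each $G\in\mathcal G$ contains at least $(\rho_2(G)-\eta/4)M$ tests.

For a feasible pattern, Step 1 now gives $(\rho_2(G_{T_0})-\eta/2)M\le q|T|$. Together with (6), this yields
$$|T|/n\ge\min\{|T_0|/n,\ 1-\delta\}+\eta/4\qquad\text{if }|T_0|\ge\delta n.\tag{13}$$

*Step 4 (Iteration).* W.h.p., $\|\varphi(z_j,v_i)\|_1\le n$ for all $i,j$. This is immediate in the fixed regime. In the growing regime, it follows from $\mathbb E(\sqrt{d+1}\,z\cdot v)^4\le3$.

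Let $c$ be almost null. Put
$$T(r)=\{j:|c_j|\ge n^{-13r}\},\qquad r_*=\lfloor9\log\log n\rfloor .$$
Then $T(1)\ne\emptyset$ and $\vartheta_n\le n^{-13r_*}$.

For $1\le r<r_*$, restrict $c$ to $T(r+1)$ and multiply it by $n^{13r}$. The resulting function has modulus at most $n^{-13}+n^{-11}\le n^{-10}$ at each test. Hence $T_0=T(r)$ and $T=T(r+1)$ belong to a feasible pattern.

Iterating (12) gives
$$|T(r)|/n\ge\min\{\delta_0,\ n^{-(7/8)^{r-1}}\}.$$
Since $8\log(8/7)>1$, the right side equals $\delta_0$ at $r=\lceil8\log\log n\rceil+1$. This proves the first statement.

For the second, at most $\lceil4/\eta\rceil$ further applications of (13) give $|T(r_*)|\ge(1-\delta)n$. By (6), $\rho_2(G_{T(r_*)})\ge1-\delta$. Applying (11) to $c/\vartheta_n$ gives
$$\rho_2\{|g_c|\le n^{-10}\vartheta_n\}\le\delta+2B\epsilon\le2\delta.\qquad∎$$

### E. Proofs of Theorems 1 and 2

Work in either regime, with $qN=m$. Let $D_i$ be the distance from row $i$ of $A$ to the span of the other rows.

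First take the neurons as sites and $x_1,\dots,x_{m-1}$ as tests. Using only these, choose a unit vector $c$ orthogonal to the first $m-1$ rows. It is almost null and independent of $x_m$, and $D_m\ge|g_c(x_m)|$. Since $N\le m$, the second part of Proposition 2 gives
$$\mathbb P(D_m\le m^{-10}\vartheta_m)\le3\delta+o(1)$$
for every small $\delta$. This probability therefore tends to zero. By exchangeability, it is the same for every row.

Now suppose that a unit vector $a$ satisfies $\|A^{\mathsf T}a\|_2\le m^{-10}\vartheta_m^2$. Take the inputs as sites and the neurons as tests. For (R) and (S), the feature is symmetric, so $a$ is almost null. For (T), take the inner product of the $j$th block of $A^{\mathsf T}a$ with $w_j$. This shows that $a$ is almost null for feature (R).

By the first part of Proposition 2, outside an event of probability $o(1)$, at least $\delta_0m$ indices satisfy $|a_i|\ge\vartheta_m$. For each of them,
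$$D_i\le\|A^{\mathsf T}a\|_2/|a_i|\le m^{-10}\vartheta_m .$$
Markov's inequality, applied to the number of such rows, gives
$$\mathbb P\big(s_{\min}(A)\le m^{-10}\vartheta_m^2\big)\le\delta_0^{-1}\,\mathbb P(D_m\le m^{-10}\vartheta_m)+o(1)\to0.\tag{14}$$
Since $m^{-10}\vartheta_m^2=m^{-10-234\log\log m}$, Theorem 2 follows.

If Theorem 1 failed, it would fail along a sequence on which $d$ is constant or tends to infinity. The second case is the growing regime. The first is the fixed regime, because the uniform laws satisfy (A1)–(A3), as verified next. Both cases contradict (14). ∎

### F. Proof of Corollary 1

For the uniform laws on the sphere, (A1) and (A2) are immediate. On the ball, the input density is bounded above and below. So is the neuron density on $\{|t|\le h\}$. For the anchored sketch, the latter density is the integral over the section $\{\xi\cdot x=t\}$ of the input density divided by $\mathbb P_\xi(|\xi\cdot x|\le h)$, and this probability is bounded below.

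Every input lies on a hyperplane with $t=0$. Every sketched hyperplane contains a point of norm at most $h<1$. The normalizing maps are diffeomorphisms with Jacobians bounded above and below on these sets, so (A1) and (A2) follow.

For (A3), we use a coupling $\Pi$ of the input and the neuron with two properties:

- $\Pi$ is absolutely continuous with respect to $\iota$;
- given the hyperplane, the input has a positive density on its whole section.

On the sphere, take $\Pi=\iota$. For the anchored sketch, take the joint law of the anchor and its neuron.

For the uniform sketch, put
$$H(r)=\min\{r/h,1\}-r^d,\qquad \lambda(r)=d\,r^{d-1}/H(r),\qquad 0<r<1.$$
Give $(s,r)=(|t|,|x|)$ the positive density
$$h^{-1}\lambda(r)\exp\Big(-\int_s^r\lambda\Big),\qquad 0<s<\min\{r,h\}.$$
The $s$-marginal is uniform because $\int_s^1\lambda=\infty$. The $r$-marginal is $\lambda\tilde H$, where
$$\tilde H'=h^{-1}\mathbf 1(r<h)-\lambda\tilde H,\qquad \tilde H(0)=0.$$
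The function $H$ solves this equation, and $\lambda$ is bounded near zero. Hence $\tilde H=H$, and the marginal is $d\,r^{d-1}$. Finally, choose $\xi$ and the sign of $t$ uniformly, and choose $x$ uniformly subject to $\xi\cdot x=t$ and $|x|=r$.

Now let $E,G$ be as in (A3). Then $\Pi(E\times G)=0$, so
$$1-\rho(E)-\nu(G)=\Pi(E^c\times G^c).$$
If this were zero, then $\mathbf 1_E(x)=\mathbf 1_{G^c}(w)$ would hold $\Pi$-almost surely. Two inputs $x,x'$ drawn independently given $w$ would then satisfy $\mathbf 1_E(x)=\mathbf 1_E(x')$ almost surely.

Since $d\ge2$, any two inputs lie on a common hyperplane. In the ball, that hyperplane has $|t|<h$ whenever $|x|<h$. By a change of variables, $(x,x')$ has a positive density at almost every pair on the sphere, or at almost every pair with $|x|<h$ in the ball. Thus $\rho(E)\in\{0,1\}$. This contradicts $\rho(E)>0$ and $1-\rho(E)=\nu(G)>0$, which proves (A3).

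The bounded normalization factors are absorbed by the slack between (14) and (1). ∎

### G. Proof of Theorem 3

An input has opposite signs on two neurons at angle $\alpha$ with probability at most $B\alpha/\pi$.

For $d=2$, partition the sphere into $O(N^2)$ cells of diameter at most $1/N$. By the birthday bound, two neurons share a cell with probability bounded below. Conditionally on the neurons, no input separates this pair with probability at least $(1-B/(\pi N))^m$, which is also bounded below. In that case, their columns coincide for (S) and (T).

For $d=1$, use $\lceil N^{6/5}\rceil$ equal arcs. The number of triples of neurons sharing an arc has mean of order $N^{3/5}$ and, by (A1), variance $O(N^{3/5})$. Thus w.h.p. such a triple exists, and w.h.p. no input separates it.

For (S) and (T), the columns of the triple coincide. For (R), they are the images of three vectors in $\mathbb R^2$ under one linear map, so they are dependent. ∎

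### H. Proof of Corollary 2

In the first part, each step multiplies the residual by $I-AA^{\mathsf T}/\|A\|^2$. Since $\|A\|\le\sqrt{d+1}\,m$, (2) follows from (1).

For the second part, let $\tilde A$ be the type (T) matrix divided by $\sqrt{d+1}$. Adding at most $d$ independent inputs makes it square. Deleting those rows cannot decrease the least singular value, so w.h.p.
$$s_{\min}(\tilde A)\ge m^{-251\log\log m}.$$
Also $\|\tilde A\|\le m$. By a union bound, w.h.p. $|w_j\cdot x_i|>m^{-3}$ for all $i,j$.

On the ball $\|W-w\|_2\le m^{-3}$, no activation pattern changes. The prediction vector there equals $\Lambda\tilde A(W-w)$ exactly.

Consider gradient descent for this linear model. In each singular direction, the iterates move monotonically from zero toward the least-norm solution. They therefore stay within distance
$$\frac{\sqrt m}{\Lambda\,s_{\min}(\tilde A)}<m^{-3}$$
of the initialization. By induction, they coincide with the iterates of the net. Each step multiplies the residual by $I-\tilde A\tilde A^{\mathsf T}/m^2$, which gives (2). ∎

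## VI. Conclusion

Under the stated conditions on the sampling laws, a randomly sketched shallow net with exactly $m$ trained weights can fit $m$ samples, with probability tending to one. The critical dimension is two for ReLU features and three for threshold and tangent features. The proof replaces independence of the matrix entries by a resampling principle that holds for all coefficient vectors at once. Polynomial conditioning and sketches with shared directions remain open.
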